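\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bin}{\operatorname{Bin}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\coal}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Value of Feedback in Informed\\ Fingerprinting and Group Testing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a distributor gains from seeing the pirate output while the fingerprinting code is still being generated. The setting is the binary informed game, which is also group testing with a general test function: a random set of $c$ out of $n$ users outputs a $1$ with a known probability $\theta_z$ when $z$ of them hold a $1$, nobody is disconnected, and all or most of these users must be identified. For every non-constant $\vth$ and all $n \geq 2c$, we prove that any adaptive scheme needs $\Omega(c\ln(n/c)/\Lambda)$ rounds, where $\Lambda$ is the largest squared change of $\arcsin\sqrt{\theta_z}$ when $z$ moves by about one standard deviation. For every monotone $\vth$, a static code with a simple decoder matches this bound up to an absolute constant. For arbitrary $\vth$, the bound determines the adaptive capacity up to a factor $O(\ln^2 c)$.

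We also find the order of the largest factor by which feedback can raise the capacity. It is $\Theta(\sqrt{c})$ compared to static codes with joint decoding, and $\Theta(\ln^2 c)$ compared to the best independent symbols when each colluder may be given his own bias. In particular, feedback multiplies the sum capacity of a symmetric $c$-user multiple access channel with binary inputs and output by at most $O(\ln^2 c)$, and this order is attained.
\end{abstract}


\section{Introduction}

A distributor who wants to trace leaked content can split it into segments, prepare two versions of each segment, and hand every user a different combination. Users who collude can mix their versions, and the task of a fingerprinting code is to identify them from the mixture with as few segments as possible.

When the content is a live stream, the distributor sees each pirated segment before he assigns the next one. He can then use what he has learned to choose better assignments. The same opportunity arises in group testing when tests are run one after another. This paper determines, up to constant factors, how much this feedback can be worth when the behavior of the pirates, or of the tests, is known.


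\subsection{Model}

There are $n$ users, and the coalition $\coal$ is a uniformly random subset of known size $c \geq 2$. The game lasts $\ell$ rounds, and $\ell$ is called the code length.

\paragraph{Encoder}
In round $i$ the distributor gives each user a symbol from $\{0,1\}$. In an \textit{adaptive} scheme these symbols may depend in any way on his private randomness and on the earlier pirate outputs $Y_1,\dots,Y_{i-1}$. In a \textit{static} scheme they depend on his randomness alone.

\paragraph{Collusion channel}
Let the \textit{tally} $Z_i$ be the number of colluders who receive a $1$ in round $i$. Given $Z_i = z$, the output $Y_i \in \{0,1\}$ equals $1$ with probability $\theta_z$, independently of everything before. The vector $\vth \in [0,1]^{c+1}$ is non-constant, known to the distributor, and the same in all rounds. In particular, no user is disconnected during the game. We call $\vth$ \textit{monotone} if $\theta_0 \leq \dots \leq \theta_c$. The marking assumption~\cite{boneh} is the special case $\theta_0 = 0$, $\theta_c = 1$. We do not impose it, so noisy group tests are covered as well.

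\paragraph{Decoder}
After round $\ell$ the distributor accuses a set $\coal'$. We say that he \textit{catches all} colluders if $\coal' = \coal$, and that a scheme \textit{catches most} colluders if $\expn|\coal' \triangle \coal| \leq c/4$. A scheme that catches all colluders with probability at least $7/8$ may be assumed to accuse exactly $c$ users, and then it catches most colluders. Our lower bound holds already for this weaker goal.


\subsection{Related work}

\paragraph{Fingerprinting capacities}
Tardos~\cite{tardos} showed that static codes against arbitrary attacks have optimal length of order $c^2 \ln n$, and the corresponding capacities were studied in~\cite{amiri,huang,moulin}. Our starting point is the paper of Laarhoven~\cite{laarhoven14}, which considers the simple and joint capacities of five particular attacks for an informed distributor. For those five attacks the two fully informed capacities differ by constant factors. That paper asks for the capacity of the uninformed dynamic game, and its sequel~\cite[Section V.A]{laarhoven15} asks whether adaptive capacities exceed static ones in the model used here. Dynamic schemes that also disconnect users~\cite{fiat,dynamic} belong to a different game.

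\paragraph{Group testing}
The static capacity of a general test function goes back to Malyutov~\cite{malyutov}; see also the survey~\cite{survey}. For monotone $\vth$ and growing $c$, Cheng, Jaggi and Zhou~\cite{cheng} gave a static scheme with a simple decoder and a lower bound for static schemes. They showed that the two match up to constants when $\theta_0$ and $\theta_c$ are bounded away from $0$ and $1$, and in several other cases. Threshold tests have been studied in more detail~\cite{damaschke,chan,hofstad}. Aldridge~\cite{aldridge} compared adaptive testing to coding with feedback, where Shannon's theorem for one sender suggests that little can be gained. We will see that for general $\vth$ the static bound, computed for i.i.d.\ symbols, does not carry over to adaptive schemes.

\paragraph{Multiple access channels with feedback}
The colluders can be viewed as $c$ senders whose messages are their identities. With several senders feedback can increase the capacity~\cite{gaarder,cover}, although for Gaussian channels it at most doubles the sum capacity~\cite{thomas}. Our lower bound on $\ell$ uses the dependence balance principle of Hekstra and Willems~\cite{hekstra}, in the many-user form applied to Gaussian channels in~\cite{kramer,sula}. The idea of strengthening that principle with an extra, fictitious output is also known~\cite{hekstra,tandon,gohari}. Our contribution to the method is a choice of this output that works for all $c$ and $\vth$ at once.


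\subsection{Contributions}

Our bounds are expressed in one explicit parameter. Put
\begin{align}
\alpha_z = \arcsin\sqrt{\theta_z}, \qquad \sigma(z) = \sqrt{1 + \min(z, c-z)}, \qquad
\Lambda = \Lambda(\vth) = \max_{|z-y| \leq \sigma(y)} (\alpha_z - \alpha_y)^2, \label{eq:lambda}
\end{align}
where $y,z \in \{0,\dots,c\}$. Here $\sigma(y)$ is of the order of the standard deviation of a binomial tally centered near $y$. Table~\ref{tab:gains} summarizes what we prove about capacities.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{The largest possible ratio between the adaptive capacity $C^a(\vth)$ and three benchmarks, defined in Section~\ref{sec:four}.\label{tab:gains}}
\begin{tabular}{llll} \hline
Benchmark & Channels & Largest ratio & Reference \\ \hline
Static code, simple decoder ($C^s$) & monotone & $\Theta(1)$ & Theorem~\ref{thm:monotone} \\
Static code, joint decoder ($C^j$) & all & $\Theta(\sqrt{c})$ & Theorem~\ref{thm:sqrt} \\
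Independent symbols, individual biases ($C^m$) & all & $\Theta(\ln^2 c)$ & Theorem~\ref{thm:log} \\ \hline
\end{tabular}
\end{table}

\paragraph{A lower bound for all adaptive schemes}
The main result, Theorem~\ref{thm:length}, says that for $n \geq 2c$ catching most colluders takes $\Omega(c\ln(n/c)/\Lambda)$ rounds, with an absolute implied constant. The difficulty is that the colluders' symbols become dependent once earlier outputs are known. Under the marking assumption, a distributor who could make these symbols agree would learn a full bit in every round, whatever the attack.

The usual way around this is to reveal all but $k$ colluders and to bound each round by the Shannon capacity of $k+1$ consecutive tallies. (For $k=1$ this is close to the leave-one-out arguments of adaptive data analysis~\cite{feldman}.) That method can lose a polynomial factor. For a square $c$, consider the staircase $\alpha_z = \frac{\pi}{2}\lfloor z/\sqrt{c}\rfloor/\sqrt{c}$. The capacity in question has order $1/c + k^2/c^2$, so the best $k$ gives a bound of order $c^{3/2}\ln n$. Theorem~\ref{thm:length} gives the correct order $c^2\ln(n/c)$.

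\paragraph{Monotone channels}
For every monotone $\vth$ and all $n \geq 2c$, the optimal adaptive length for catching most colluders is $\Theta(c\ln(n/c)/\Lambda)$. It is reached by a static code with the simple log-likelihood decoder of~\cite{laarhoven14}. So on monotone channels, joint decoding and feedback together are worth only an absolute constant. For instance, $\Lambda$ has order $1/c$ for the interleaving attack $\theta_z = z/c$, and order $1$ for the all-$1$ attack, majority voting and the coin-flip attack.

\paragraph{Arbitrary channels}
For every $\vth$, the adaptive capacity lies between $\Omega(\Lambda/(c\ln^2 c))$ and $O(\Lambda/c)$. The lower estimate needs feedback at just one early moment, after which the distributor can give each colluder his own bias. This alone can beat all static codes by a factor of order $\sqrt{c}$, and no amount of feedback gains more than that order.

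\paragraph{A gain beyond individual biases}
One might expect individual biases to be optimal up to a constant. They are not. We construct channels on which a fully adaptive scheme, based on divisibility in Reed--Muller codes, beats every choice of independent symbols by a factor of order $\ln^2 c$. By the previous result, this order is the largest possible.


\subsection{Outline}

Section~\ref{sec:models} defines the capacities that we compare and collects three elementary estimates. Section~\ref{sec:cap} bounds the adaptive capacity from above. Section~\ref{sec:dec} gives the schemes and the extremal channels. Section~\ref{sec:discussion} discusses what remains open.


\section{Models and tools}
\label{sec:models}

Information is measured in nats, and $d(x\|y)$ is the relative entropy between Bernoulli laws. We write $A \lesssim B$ if $A \leq KB$ for an absolute constant $K$, and $A \asymp B$ if $A \lesssim B \lesssim A$. These constants never depend on $n$, $c$ or $\vth$. We put $\lambda = \sqrt{\Lambda}$. Since $\sigma \geq 1$ and $\vth$ is non-constant, $0 < \lambda \leq \pi/2$.


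\subsection{Four capacities}
\label{sec:four}

Fix $c$ and $\vth$ and let $n \to \infty$. A rate $R$ is achievable if there are schemes with $(\ln n)/\ell \to R$ that catch all colluders with probability tending to $1$. Below, $X_1,\dots,X_c$ are the colluders' symbols in one round, $Z$ is their sum, and $Y$ is the output.
\begin{enumerate}
\item \textbf{Simple}: $C^s(\vth) = \max_p I(X_1;Y)$, where the $X_j$ are i.i.d.\ with bias $p$. This is the simple informed capacity of~\cite{laarhoven14}.
\item \textbf{Joint}: $C^j(\vth) = \frac1c \max_p I(Z;Y)$, for the same inputs. This is the supremum of the rates achievable by static schemes~\cite{malyutov}. It is positive because $\vth$ is non-constant.
\item \textbf{Multiple access}: $C^m(\vth) = \frac1c \max_{p_1,\dots,p_c} I(Z;Y)$, where the $X_j$ are independent with biases $p_j \in [0,1]$. By the multiple access coding theorem~\cite{ahlswede,liao}, $cC^m$ is the sum capacity for $c$ separate senders with independent uniform messages and no feedback. By symmetry and time sharing, they can all use the same rate, if it is below $C^m$.
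\item \textbf{Adaptive}: $C^a(\vth)$ is the supremum of the rates achievable by adaptive schemes.
\end{enumerate}
We have $C^s \leq C^j \leq C^m$, where the first inequality follows from the independence of the $X_j$. Lemma~\ref{lem:separate} will add $C^m \leq C^a$.


\subsection{Distances between tallies}

For real $x \in [0,c]$ define the increasing function $s(x) = \sqrt{x} - \sqrt{c-x}$. It measures tallies in units of a standard deviation.

\begin{lemma} \label{lem:steps}
For all $y,z \in \{0,\dots,c\}$,
\begin{align}
|\alpha_z - \alpha_y| \leq \lambda\big(1 + 6|s(z)-s(y)|\big) \leq \lambda\big(1 + 18|z-y|/\sigma(y)\big).
\end{align}
Moreover, if $|z-y| \leq \sigma(y)$ then $\sigma(y)/2 \leq \sigma(z) \leq 2\sigma(y)$.
\end{lemma}

\begin{proof}
Walk from $y$ to $z$, moving from a point $x$ by $\lfloor\sigma(x)\rfloor$, except that the last step may be shorter. Each step changes $\alpha$ by at most $\lambda$. Suppose a full step from $x$ changes $s$ by $\Delta < 1/6$. Then each of $\sqrt{x}$ and $\sqrt{c-x}$ changes by at most $\Delta$, so the step has length at most $\Delta(2\sqrt{\min(x,c-x)} + \Delta) < \sigma(x)/2$. This is impossible. So there are at most $6|s(z)-s(y)|$ full steps, which gives the first inequality.

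For integers $z \neq y$, both $\sqrt{z}+\sqrt{y}$ and $\sqrt{c-z}+\sqrt{c-y}$ are at least $\sigma(y)/\sqrt2$. Hence $|s(z)-s(y)| \leq 3|z-y|/\sigma(y)$, which gives the second inequality. Finally $|\sigma(z)^2 - \sigma(y)^2| \leq |z-y|$. So $|z-y| \leq \sigma(y)$ implies $|\sigma(z)-\sigma(y)| \leq 1$, and both numbers are at least $1$.
\end{proof}

\begin{lemma} \label{lem:binomial}
Let $0 \leq y \leq N$ be integers, $p = (y+\frac12)/(N+1)$ and $\tau = \sqrt{1+\min(y,N-y)}$. Then $\tau^2/4 \leq (N+1)p(1-p) \leq \tau^2$, and every $z \in \{0,\dots,N\}$ with $|z-y| \leq 3\tau$ satisfies $\pr(\bin(N,p) = z) \gtrsim 1/\tau$.
\end{lemma}

\begin{proof}
The first claim follows from $(N+1)p(1-p) = (y+\frac12)(N-y+\frac12)/(N+1)$. For the second we may assume $N \geq 1$. We have
\begin{align}
\pr(\bin(N,p) = z) = \pr(\bin(N,z/N) = z)\, e^{-N d(z/N\|p)}.
\end{align}
Since $|Np - y| \leq \frac12$, the exponent satisfies $N d(z/N\|p) \leq (z-Np)^2/(Np(1-p)) \lesssim 1$. The law $\bin(N,z/N)$ has mode $z$ and variance at most $\min(z,N-z) \leq 4\tau^2$. By Chebyshev's inequality its mode has mass $\gtrsim 1/\tau$.
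\end{proof}


\subsection{Information and angles}

Let $H(P,Q) = \|\sqrt{P}-\sqrt{Q}\|_2$ be the Hellinger distance; we identify a Bernoulli law with its mean. We use the standard inequality $D(P\|Q) \geq H^2(P,Q)$, and its converse~\cite{birge}: if $P \leq AQ$ pointwise, then
\begin{align}
D(P\|Q) \leq (2 + \ln A)\, H^2(P,Q). \label{eq:reverse}
\end{align}
For $\alpha,\beta \in [0,\pi/2]$, the quantity $H^2(\sin^2\alpha,\sin^2\beta) = 4\sin^2\frac{\alpha-\beta}{2}$ lies between $\frac12(\alpha-\beta)^2$ and $(\alpha-\beta)^2$. For $x,x' \in [0,c]$ we also get
\begin{align}
c\, d\big(\tfrac{x}{c}\big\|\tfrac{x'}{c}\big) \geq (\sqrt{x}-\sqrt{x'})^2 + (\sqrt{c-x}-\sqrt{c-x'})^2 \geq \tfrac12\big(s(x)-s(x')\big)^2. \label{eq:ds}
\end{align}
We will repeatedly use that $I(Z;Y) \leq \expn\, D(P_{Y|Z}\|Q)$ for every fixed law $Q$, with equality when $Q$ is the law of $Y$.

\begin{lemma} \label{lem:angles}
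Let the tally $Z$ have any law. For $\beta \in [0,\pi/2]$ and $\delta \in (0,\pi/2]$, put $\xi = 1 + |\alpha_Z - \beta|/\delta$. Then
\begin{align}
\tfrac12 \var(\alpha_Z) \leq I(Z;Y) \lesssim \expn\big[\min(1,\delta^2\xi^2)\ln(2\xi)\big].
\end{align}
\end{lemma}

\begin{proof}
With $a = \expn\,\theta_Z$ we have $I(Z;Y) \geq \expn H^2(\theta_Z,a) \geq \frac12\expn(\alpha_Z - \arcsin\sqrt{a})^2$, which gives the lower bound.

Let $\beta'$ be the point of $[\delta/2, \pi/2-\delta/2]$ nearest to $\beta$. Then $|\alpha_Z - \beta'| \leq \delta\xi$, and $\sin\beta'$ and $\cos\beta'$ are at least $\delta/\pi$. So the Bernoulli law with mean $\theta_Z$ is at most $(1+\pi\xi)^2$ times the one with mean $\sin^2\beta'$, and their squared Hellinger distance is at most $\min(2,\delta^2\xi^2)$. Now apply \eqref{eq:reverse} to $I(Z;Y) \leq \expn\, d(\theta_Z\|\sin^2\beta')$.
\end{proof}


\section{Capacities}
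\label{sec:cap}

A round can carry much more than $\Lambda$ nats only if, given the past, its tally is spread over many standard deviations. We show that this cannot happen often. For the analysis we add a second output $V$, which occasionally discloses the rough position of the tally. If the tally is widely spread, the sum of what $V$ says about the individual symbols far exceeds what $V$ and $Y$ say about the tally. Over the whole game this cannot persist, because the colluders' identities are independent at the start.


\subsection{A single round}

\begin{lemma} \label{lem:round}
There is an absolute constant $K_0$ with the following property. For every law of $(X_1,\dots,X_c)$ on $\{0,1\}^c$ there is a finite-valued $V$, generated from $Z$ using independent randomness, such that
\begin{align}
I(Z;V,Y) \leq K_0\Lambda + \frac12\sum_{j=1}^c I(X_j;V).
\end{align}
\end{lemma}

\begin{proof}
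Let $\bar{z} = \expn Z$, and define
\begin{align}
U = \lfloor s(Z) - s(\bar{z})\rfloor, \qquad r_k = \min\big(1, \Lambda(1+|k|)\big) \quad (k \in \mathbb{Z}).
\end{align}
Let $V = U$ with probability $r_U$, and let $V$ be an erasure symbol $*$ otherwise. Since $V$ and $Y$ are independent given $Z$, we have $I(Z;V,Y) \leq I(Z;Y) + I(Z;V)$. We estimate these two terms and the sum $\sum_j I(X_j;V)$ in turn.

First apply Lemma~\ref{lem:angles} with $\delta = \lambda$ and $\beta = \alpha_y$, where $y = \lceil\bar{z}\rceil$. As $|s(y)-s(\bar{z})| \leq 2$, we have $|s(Z)-s(y)| \leq |U|+3$, and Lemma~\ref{lem:steps} gives $\xi \lesssim 1+|U|$. Since $\min(1,\Lambda(1+|k|)^2) \leq r_k(1+|k|)$, we obtain
\begin{align}
I(Z;Y) \lesssim \expn\big[r_U(1+|U|)\ln(2+|U|)\big]. \label{eq:one}
\end{align}

Next, let $Q(k) = \Lambda/(16(1+|k|)^2)$ for $k \in \mathbb{Z}$. These masses sum to at most $\Lambda/6 < 1/2$. Put the remaining mass on $*$, so that $-\ln Q(*) \leq \Lambda$. Using $Q$ as the reference law and $r_k/Q(k) \leq 16(1+|k|)^3$, we get
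\begin{align}
I(Z;V) \leq \expn\left[r_U\ln\frac{r_U}{Q(U)} + (1-r_U)\ln\frac{1-r_U}{Q(*)}\right]
\leq \expn\big[r_U\ln\big(16(1+|U|)^3\big)\big] + \Lambda. \label{eq:two}
\end{align}

Finally, for each $k$ with $\pr(U=k) > 0$ let $z_k = \expn[Z \mid U=k]$. The set of $x$ with $k \leq s(x)-s(\bar{z}) < k+1$ is an interval, so it contains $z_k$. Hence $|s(z_k)-s(\bar{z})| \geq (|k|-1)_+$. The symbols have the same law given $V=k$ as given $U=k$. Dropping the nonnegative contribution of $V=*$, and then using the joint convexity of $d$ and \eqref{eq:ds}, we find
\begin{align}
\sum_{j} I(X_j;V) &\geq \sum_k \pr(U=k)\, r_k \sum_j d\big(\expn[X_j \mid U=k] \,\big\|\, \expn X_j\big) \nonumber \\
&\geq \sum_k \pr(U=k)\, r_k\, c\, d\big(\tfrac{z_k}{c}\big\|\tfrac{\bar{z}}{c}\big)
\geq \tfrac12\,\expn\big[r_U(|U|-1)_+^2\big]. \label{eq:three}
\end{align}

By \eqref{eq:one}--\eqref{eq:three} there is an absolute constant $K$ such that
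\begin{align}
I(Z;V,Y) - \frac12\sum_j I(X_j;V) \leq \Lambda + \expn\Big[r_U\Big(K(1+|U|)\ln(2+|U|) - \tfrac14(|U|-1)_+^2\Big)\Big].
\end{align}
The factor multiplying $r_U$ is negative once $|U|$ exceeds an absolute constant. For the other values of $U$ that factor is bounded and $r_U \lesssim \Lambda$. So the right-hand side is $O(\Lambda)$.
\end{proof}


\subsection{The whole game}

\begin{theorem} \label{thm:information}
Let $W = (W_1,\dots,W_c)$ have independent finite-valued entries. Suppose that in each round $i$, the $j$th input $X_{j,i}$ of the channel $\vth$ is a function of $W_j$ and $Y_1,\dots,Y_{i-1}$. Then
\begin{align}
I(W;Y_1,\dots,Y_\ell) \leq 2K_0\,\Lambda\,\ell.
\end{align}
\end{theorem}

\begin{proof}
We define $V_1,\dots,V_\ell$ recursively, writing $F_i = (V_1,Y_1,\dots,V_i,Y_i)$. Given $F_{i-1}$, apply Lemma~\ref{lem:round} to the conditional law of $(X_{1,i},\dots,X_{c,i})$, and generate $V_i$ from $Z_i$ accordingly with fresh randomness. The inputs do not use the $V_i$, so the joint law of $W$ and the outputs is unchanged.

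Given $F_{i-1}$, the symbol $X_{j,i}$ is a function of $W_j$, and $(V_i,Y_i)$ depends on $W$ only through $Z_i$. The chain rule and Lemma~\ref{lem:round} therefore give
\begin{align}
I(W;F_\ell) = \sum_i I(Z_i;V_i,Y_i \mid F_{i-1})
&\leq K_0\Lambda\ell + \frac12\sum_j\sum_i I(X_{j,i};V_i \mid F_{i-1}) \nonumber \\
&\leq K_0\Lambda\ell + \frac12\sum_j\sum_i I(W_j;V_i,Y_i \mid F_{i-1}) \nonumber \\
&= K_0\Lambda\ell + \frac12\sum_j I(W_j;F_\ell).
\end{align}
Because the $W_j$ are independent, $\sum_j I(W_j;F_\ell) \leq I(W;F_\ell)$. This is the dependence balance step. It follows that $I(W;F_\ell) \leq 2K_0\Lambda\ell$, and the outputs are part of $F_\ell$.
\end{proof}

\begin{theorem} \label{thm:length}
For every non-constant $\vth$ and all $n \geq 2c$, an adaptive scheme that catches most colluders has length
\begin{align}
\ell \gtrsim \frac{c\ln(n/c)}{\Lambda(\vth)}.
\end{align}
In particular, $C^a(\vth) \lesssim \Lambda(\vth)/c$.
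\end{theorem}

\begin{proof}
Let $\nu = \lfloor n/c\rfloor \geq 2$. Draw disjoint sets $G_1,\dots,G_c$ of $\nu$ users each uniformly at random, and then draw $W_j$ uniformly from $G_j$. The set $\coal = \{W_1,\dots,W_c\}$ is a uniform coalition. Let $\Omega$ consist of the sets $G_j$ and all of the distributor's randomness, and let $\bm{Y} = (Y_1,\dots,Y_\ell)$. Given $\Omega$, the $W_j$ are independent and Theorem~\ref{thm:information} applies. Hence
\begin{align}
\sum_j I(W_j;\bm{Y} \mid \Omega) \leq I(W;\bm{Y} \mid \Omega) \leq 2K_0\Lambda\ell.
\end{align}
Put $u_j = \pr(W_j \in \coal')$ and $v_j = \expn|\coal' \cap G_j|/\nu$. Then $v_j$ is the probability that the event $W_j \in \coal'$ would have if $W_j$ and $\bm{Y}$ were independent given $\Omega$. By data processing, $I(W_j;\bm{Y} \mid \Omega) \geq d(u_j\|v_j)$.

Since $\expn|\coal' \triangle \coal| \leq c/4$, the average of the $u_j$ is at least $3/4$, and the average of the $v_j$ is at most $5/(4\nu) \leq 5/8$. By convexity,
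\begin{align}
2K_0\Lambda\ell \geq c\, d\big(\tfrac34\big\|\tfrac{5}{4\nu}\big) \gtrsim c\ln\nu \gtrsim c\ln(n/c).
\end{align}
The bound on $C^a$ follows by letting $n \to \infty$.
\end{proof}


\section{Encoders and decoders}
\label{sec:dec}

We now ask how much feedback is needed to approach the bound of Theorem~\ref{thm:length}. We begin with none, continue with one early moment of feedback, and end with feedback in every round.


\subsection{No feedback: monotone channels}

The scheme in the next theorem is the log-likelihood decoder of~\cite{laarhoven14}, analyzed by Markov's inequality as in that paper. The bias is placed where $\vth$ is steep, as in~\cite{cheng}. We give the proof in full because we need the result in terms of $\Lambda$.

\begin{theorem} \label{thm:monotone}
Let $\vth$ be monotone and non-constant, and let $n \geq 2c$. The shortest adaptive scheme that catches most colluders has length
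\begin{align}
\ell \asymp \frac{c\ln(n/c)}{\Lambda(\vth)},
\end{align}
and a static i.i.d.\ code with a simple decoder attains this order. For $0 < \eps < 1$, such a code of length $O(c\ln(n/\eps)/\Lambda)$ catches all colluders with probability at least $1-\eps$. Moreover,
\begin{align}
C^s(\vth) \asymp C^j(\vth) \asymp C^m(\vth) \asymp C^a(\vth) \asymp \Lambda(\vth)/c.
\end{align}
\end{theorem}

\begin{proof}
Let $y < z$ be the two tallies that attain the maximum in \eqref{eq:lambda}, and write $\sigma = \sigma(y)$. Then $\alpha_z - \alpha_y = \lambda$, and $z-y \leq 2\sigma$ by Lemma~\ref{lem:steps}. Exchanging the two symbols in both the code and the output replaces $\theta_x$ by $1-\theta_{c-x}$, which preserves monotonicity and $\Lambda$. So we may assume that $\alpha_y + \alpha_z \leq \pi/2$, and then
\begin{align}
\theta_z - \theta_y = \sin(\alpha_z-\alpha_y)\sin(\alpha_z+\alpha_y) \gtrsim \lambda\alpha_z.
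\end{align}

Use the bias $p = (y+\frac12)/c$, and let $Z' \sim \bin(c-1,p)$. We apply Lemma~\ref{lem:binomial} with $N = c-1$, for which $\sigma^2/2 \leq \tau^2 \leq \sigma^2$. It gives $cp(1-p) \asymp \sigma^2$ and $\pr(Z'=x) \gtrsim 1/\sigma$ for $y \leq x < z$. Let $a_0 = \expn\,\theta_{Z'}$ and $a_1 = \expn\,\theta_{Z'+1}$ be the probabilities of $Y=1$ given $X_1 = 0$ and $X_1 = 1$. By monotonicity,
\begin{align}
a_1 - a_0 \geq \sum_{x=y}^{z-1}\pr(Z'=x)(\theta_{x+1}-\theta_x) \gtrsim \lambda\alpha_z/\sigma.
\end{align}
Also $\expn(Z'+1-y)^2 \lesssim \sigma^2$. So Lemma~\ref{lem:steps} gives $a_1 \leq \expn\,\alpha_{Z'+1}^2 \lesssim \alpha_y^2 + \lambda^2 \leq \alpha_z^2$, and therefore
\begin{align}
H^2(a_0,a_1) \geq (\sqrt{a_1}-\sqrt{a_0})^2 \geq \frac{(a_1-a_0)^2}{4a_1} \gtrsim \frac{\Lambda}{\sigma^2}.
\end{align}

Let $P_g$ and $P_i$ be the laws of the pair (symbol, output) for a guilty and for an innocent user, and put $a = pa_1 + (1-p)a_0$. By the Cauchy--Schwarz and triangle inequalities,
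\begin{align}
\kappa := H^2(P_g,P_i) = pH^2(a_1,a) + (1-p)H^2(a_0,a) \geq p(1-p)H^2(a_0,a_1) \gtrsim \Lambda/c.
\end{align}
Give each user the score $S$ obtained by summing $\ln(P_g/P_i)$ over the rounds, and accuse him if $S > \eta$. An innocent user has $\expn e^{S} = 1$, so he is accused with probability at most $e^{-\eta}$. A colluder has $\expn e^{-S/2} = (1-\kappa/2)^\ell$, so he escapes with probability at most $e^{(\eta-\kappa\ell)/2}$.

Take $\ell = \lceil 3\eta/\kappa\rceil$. Then every user is misclassified with probability at most $e^{-\eta}$, so $\expn|\coal' \triangle \coal| \leq ne^{-\eta}$. The choice $\eta = \ln(4n/c)$ catches most colluders, and the choice $\eta = \ln(n/\eps)$ catches all of them with probability at least $1-\eps$. Theorem~\ref{thm:length} gives the matching lower bound for the first goal.

Finally $C^s \geq D(P_g\|P_i) \geq \kappa$, and $C^s$ is the smallest of the four capacities. Theorem~\ref{thm:length} bounds $C^a$, and Theorem~\ref{thm:information} with $\ell = 1$ and $W_j = X_j$ gives $C^m \lesssim \Lambda/c$.
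\end{proof}


\subsection{One moment of feedback: arbitrary channels}

Without monotonicity, $\vth$ may vary on scales much finer than a standard deviation. To exploit this, the distributor makes the tally narrower by holding some colluders' symbols fixed. Shifting the tally in this way is a familiar device in threshold group testing~\cite{damaschke,chan}.

\begin{lemma} \label{lem:separate}
For fixed $c$ and $\vth$, a static first stage of $o(\ln n)$ rounds finds, with probability $1-o(1)$, disjoint groups $G_1,\dots,G_c$ of users that contain exactly one colluder each. A static second stage then achieves any rate below $C^m(\vth)$. In particular $C^a(\vth) \geq C^m(\vth)$.
\end{lemma}

\begin{proof}
Put the users independently and uniformly into $\lceil\ln n\rceil$ buckets. With probability $1-o(1)$ the colluders fall into different buckets. Treat each bucket as one user, by giving all its members the same symbols. Since $C^j(\vth) > 0$, a static code of length $O_{c,\vth}(\ln\ln n)$ identifies the $c$ buckets with a colluder, with probability $1-o(1)$.

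Now take a multiple access code with $n$ messages per sender and a common rate below $C^m$. Assign the code words of sender $j$ to the members of $G_j$ by a uniformly random injection. The colluders' messages are then independent and uniform, and decoding them identifies $\coal$.
\end{proof}

\begin{theorem} \label{thm:general}
For every $c \geq 2$ and every non-constant $\vth$,
\begin{align}
\frac{\Lambda(\vth)}{c\ln^2 c} \lesssim C^m(\vth) \leq C^a(\vth) \lesssim \frac{\Lambda(\vth)}{c}.
\end{align}
\end{theorem}

\begin{proof}
Only the first inequality remains to be shown. Write $B = cC^m$, and let $J_0$ be the integer interval whose endpoints attain the maximum in \eqref{eq:lambda}. For an interval $J$, let $\bar\alpha_J$ and $\var_J(\alpha)$ be the mean and variance of $\alpha$ under the uniform law on $J$.

We claim that $\var_J(\alpha) \lesssim B$ for every $J = \{x,\dots,x+r\} \subseteq J_0$ with $r \geq 1$. By Lemma~\ref{lem:steps} we have $r \leq 2\sigma(x)$. Put $x_0 = \max(0,x-r^2)$ and $x_1 = \min(c,x+r^2)$, so that $J \subseteq [x_0,x_1]$. Apply Lemma~\ref{lem:binomial} with $N = x_1-x_0$ and $y = x-x_0$. Here $\tau^2 = \min(\sigma(x)^2, 1+r^2)$ lies between $r^2/4$ and $2r^2$.

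Give bias $1$ to $x_0$ colluders, the bias $p$ of that lemma to $N$ colluders, and bias $0$ to the rest. The tally $Z = x_0 + \bin(N,p)$ then takes each value in $J$ with probability $\gtrsim 1/|J|$. By Lemma~\ref{lem:angles},
\begin{align}
\var_J(\alpha) \leq \frac{1}{|J|}\sum_{z \in J}(\alpha_z - \expn\,\alpha_Z)^2 \lesssim \var(\alpha_Z) \leq 2I(Z;Y) \leq 2B,
\end{align}
as claimed.

If $J' \subseteq J$ and $|J'| \geq |J|/3$, it follows that $(\bar\alpha_{J'} - \bar\alpha_J)^2 \leq 3\var_J(\alpha) \lesssim B$. Any point $z$ of $J_0$ is reached by halving $J_0$ at most $\lceil\log_2(c+1)\rceil$ times, so $|\alpha_z - \bar\alpha_{J_0}| \lesssim \sqrt{B}\ln c$. Applying this to both endpoints gives $\lambda \lesssim \sqrt{B}\ln c$.
\end{proof}

We can now say how far static codes can fall behind.

\begin{theorem} \label{thm:sqrt}
For $c \geq 2$, the supremum of $C^a(\vth)/C^j(\vth)$ over non-constant $\vth$ is $\Theta(\sqrt{c})$. The same holds if $\vth$ is restricted to satisfy the marking assumption.
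\end{theorem}

\begin{proof}
Let $y,z$ attain the maximum in \eqref{eq:lambda}, with $|z-y| \leq \sigma(y)$. By Lemma~\ref{lem:binomial} with $N = c$, some binomial tally takes each of these two values with probability $\gtrsim 1/\sigma(y) \gtrsim 1/\sqrt{c}$. For this tally $\var(\alpha_Z) \gtrsim \Lambda/\sqrt{c}$. Lemma~\ref{lem:angles} gives $C^j \gtrsim \Lambda/c^{3/2}$, so $C^a \lesssim \sqrt{c}\,C^j$ by Theorem~\ref{thm:length}.

For the other direction, let $h = \lfloor c/2\rfloor$ and change the interleaving attack in one place: $\theta_h = 1$, and $\theta_z = z/c$ for $z \neq h$. The marking assumption holds. For i.i.d.\ symbols with any bias $0 < p < 1$,
\begin{align}
I(Z;Y) \leq \expn\, d(\theta_Z\|p) \leq \frac{\expn(\theta_Z-p)^2}{p(1-p)}
\leq \frac1c + \binom{c}{h}p^{h-1}(1-p)^{c-h-1}
\leq \frac1c + \binom{c}{h}4^{1-h} \lesssim \frac{1}{\sqrt{c}}.
\end{align}
So $C^j \lesssim c^{-3/2}$. With individual biases we can make $Z$ uniform on $\{h-1,h\}$. Since $\theta_{h-1} \leq \frac12$ and $\theta_h = 1$, this gives $C^a \geq C^m \gtrsim 1/c$.
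\end{proof}


\subsection{Feedback in every round}

Theorem~\ref{thm:general} leaves room for a factor $\ln^2 c$ between $C^m$ and $C^a$. We now show that this factor really occurs.

\begin{theorem} \label{thm:log}
For $c \geq 2$, the supremum of $C^a(\vth)/C^m(\vth)$ over non-constant $\vth$ is $\Theta(\ln^2 c)$. For infinitely many $c$, this order is attained under the marking assumption.
\end{theorem}

The upper bound is contained in Theorem~\ref{thm:general}. The ratio is always at least $1$, so for the lower bound we may assume $c \geq 2^{10}$. Put
\begin{align}
b = \lfloor\tfrac{1}{10}\log_2 c\rfloor, \qquad w = 2^b, \qquad L = \ln(1+w/2) \asymp \ln c.
\end{align}
Let $\rho(x)$ be the distance from a real number $x$ to the nearest multiple of $w$, and define the channel $\vth^*$ by
\begin{align}
\theta^*_z = \sin^2\alpha_z, \qquad \alpha_z = \frac{\pi}{2}\cdot\frac{\ln(1+\rho(z))}{L}. \label{eq:star}
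\end{align}
It satisfies the marking assumption when $c$ is an odd multiple of $w/2$, for instance when $c = 2^{10b} + 2^{b-1}$. Theorem~\ref{thm:log} follows from Lemmas~\ref{lem:independent} and~\ref{lem:scheme} below.


\subsubsection{Independent symbols}

The logarithm is the standard example of an unbounded function with bounded mean oscillation~\cite{john}. For the same reason, a sum of independent symbols sees very little of the variation of \eqref{eq:star}.

\begin{lemma} \label{lem:independent}
$C^m(\vth^*) \lesssim 1/(c\ln^2 c)$.
\end{lemma}

\begin{proof}
Let $Z$ be a sum of independent Bernoulli variables, with mean $\mu$ and standard deviation $\tau$. If $\tau = 0$ then $I(Z;Y) = 0$, so assume $\tau > 0$.

Since $|\expn e^{\mathrm{i}\omega Z}| \leq e^{-2\tau^2\sin^2(\omega/2)}$, Fourier inversion shows that every value of $Z$ has probability $O(1/\tau)$. The law of $Z$ is log-concave and hence unimodal. So a point at distance at least $w$ from the mode has at most the average mass of the $w$ consecutive points that start there and run towards the mode. Within one residue class modulo $w$ these runs are disjoint, and at most two points of the class are not treated. Thus
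\begin{align}
\pr(Z \equiv x \bmod w) \lesssim 1/\tau + 1/w \qquad \text{for every } x. \label{eq:residue}
\end{align}

Put $R = \min(w/2, \rho(\mu)+\tau)$ and $\Xi = \ln\frac{1+\rho(Z)}{1+R}$. We claim that
\begin{align}
\pr(|\Xi| > t) \lesssim e^{-t/2} \qquad (t \geq 2). \label{eq:tail}
\end{align}
The event $\Xi > t$ is empty if $R = w/2$. Otherwise it implies $|Z-\mu| > e^t\tau$, because $\rho$ is $1$-Lipschitz. So it has probability at most $e^{-2t}$. For the event $\Xi < -t$ there are two cases.
\begin{itemize}
\item Suppose $\tau \geq e^{-t/2}(1+R)$. The event consists of at most $2e^{-t}(1+R)$ residue classes. By \eqref{eq:residue} and $w \geq 1+R$, it has probability $O(e^{-t/2})$.
\item Suppose $\tau < e^{-t/2}(1+R)$. Since $\rho(\mu) \geq R-\tau$, the event implies
\[
|Z-\mu| \geq \rho(\mu)-\rho(Z) \geq (1+R)(1-e^{-t/2}-e^{-t}) \geq (1+R)/4.
\]
By Chebyshev's inequality it has probability at most $16e^{-t}$.
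\end{itemize}
This proves \eqref{eq:tail}. Now apply Lemma~\ref{lem:angles} with $\beta = \frac{\pi}{2}\ln(1+R)/L$ and $\delta = 1/L \leq 1/\ln 2 < \pi/2$. Then $\xi = 1+\frac{\pi}{2}|\Xi|$, and $I(Z;Y) \lesssim L^{-2}\,\expn\,\xi^3 \lesssim L^{-2}$.
\end{proof}


\subsubsection{A scheme based on divisibility}

If the distributor knew that a tally was either $0$ or $w/2$ modulo $w$, then one round of $\vth^*$ would tell him which. He therefore wants many tallies whose low-order binary digits are known in advance. Parities provide them, through an identity familiar from the theory of divisible codes~\cite{ward}. The general idea of giving all senders the same algebraic structure, so that a modular sum is cheap to learn, goes back to K\"orner and Marton~\cite{korner}.

\begin{lemma} \label{lem:scheme}
$C^a(\vth^*) \gtrsim 1/c$.
\end{lemma}

\begin{proof}
Start with the groups of Lemma~\ref{lem:separate}. Call $c' = \lceil c/2\rceil$ of them \textit{active} and the others \textit{passive}. It suffices to identify the active colluders in $O(c\ln n)$ rounds, as two choices of the active groups cover the coalition. There are at least $w$ passive groups. By giving a $1$ to all members of some of them and a $0$ to the others, the distributor can add any chosen residue modulo $w$ to the tally.

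Put $m = 8b$ and $D = \binom{m}{b}$. Then $D \geq 8$ and $wD \leq 2^{9b} \leq c'$. The scheme runs in blocks.

\textit{The tallies of a block.}
For each user $j$ in an active group, the distributor draws a fresh uniform label $u_j \in \{0,1\}^m$. For a nonempty set $T \subseteq \{1,\dots,m\}$, let $Z(T)$ be the number of active colluders whose label has odd weight on $T$. Let $N(T)$ be the number whose label is all ones on $T$. The parity of a label $u$ on $T$ equals $\frac12(1-\prod_{i \in T}(1-2u_i))$. Expanding the product and summing over the active colluders gives
\begin{align}
Z(T) = \sum_{\emptyset \neq S \subseteq T}(-2)^{|S|-1}N(S). \label{eq:divisible}
\end{align}

The distributor determines $Z(T) \bmod w$ for all $T$ with $1 \leq |T| \leq b$, in order of increasing size. When he reaches a set $T$ of size $t$, he knows by induction all terms of \eqref{eq:divisible} with $S \neq T$ modulo $w$. The remaining term is a multiple of $2^{t-1}$. So there are only $2^{b-t+1}$ candidates for $Z(T) \bmod w$, and they are congruent modulo $2^{t-1}$. Finding the right one also gives him the remaining term modulo $w$, which continues the induction. At the end of the block he knows in particular $N(T) \bmod 2$ for all $D$ sets of size $b$.

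\textit{Finding the right candidate.}
To try a candidate $x$, he gives each user in an active group the parity of his label on $T$, and adds $-x$ modulo $w$ through the passive groups. If $x$ is right, the tally is a multiple of $w$ and the output is certainly $0$. If $x$ is wrong, the tally $z$ has $\rho(z) \geq 2^{t-1}$, and the output is $1$ with probability
\begin{align}
\theta^*_z \geq \left(\frac{\ln(1+2^{t-1})}{\ln(1+2^{b-1})}\right)^2 \geq \left(\frac{t}{2b}\right)^2.
\end{align}
He makes repeated passes through the surviving candidates, discards a candidate as soon as it produces a $1$, and stops when one is left. This procedure never errs. Every pass tries at least one wrong candidate, so the number of rounds is at most twice the number spent on wrong candidates.

Whatever the past, the length of a block is therefore stochastically dominated by twice a fixed sum of independent geometric variables. To bound its mean, write $t = b-h$. We have $\binom{m}{t} \leq 7^{-h}D$ and $b/t \leq h+1$, so the mean is at most
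\begin{align}
2\sum_{t=1}^{b}\binom{m}{t}2^{b-t+1}\left(\frac{2b}{t}\right)^2 \leq 16D\sum_{h \geq 0}\left(\frac27\right)^h(h+1)^2 \lesssim D. \label{eq:cost}
\end{align}
So a block yields $D$ parities at an expected cost of $O(D)$ rounds.

\textit{The parities identify the colluders.}
Consider a wrong selection of one user from each active group, which differs from the truth in $k$ groups, where $1 \leq k \leq c'$. For a label $u$, let $\phi(u) = (\prod_{i \in T}u_i)_{|T|=b} \in \mathbb{F}_2^D$. The selection agrees with the $D$ parities of a block exactly when the values of $\phi$ at $2k$ independent uniform labels sum to zero. By Fourier inversion on $\mathbb{F}_2^D$, this has probability
\begin{align}
2^{-D}\sum_f\big(\expn_u(-1)^{f(u)}\big)^{2k}, \label{eq:fourier}
\end{align}
where $f$ runs over the $\mathbb{F}_2$-linear combinations of the multilinear monomials of degree $b$.

A nonzero multilinear polynomial over $\mathbb{F}_2$ of degree at most $b$ is nonzero on at least a fraction $2^{-b}$ of its inputs. This is the minimum distance of Reed--Muller codes~\cite{macwilliams}. Applying it to $f$ and to $f+1$ gives $|\expn_u(-1)^{f(u)}| \leq 1-2/w$ for $f \neq 0$. Hence \eqref{eq:fourier} is at most
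\begin{align}
q(k) = 2^{-D} + (1-2^{-D})e^{-4k/w}.
\end{align}
The function $\ln q$ is convex, $q(0) = 1$, and $q(c') \leq 2^{-D} + e^{-4D} \leq e^{-D/2}$. It follows that $q(k) \leq e^{-kD/(2c')}$ for $0 \leq k \leq c'$.

Run $\lceil 4c'\ln(n)/D\rceil$ blocks with independent labels, and accuse a selection that agrees with all parities. There are at most $n^k$ selections that are wrong in $k$ groups, and each survives with probability at most $n^{-2k}$. So the error probability tends to $0$. By \eqref{eq:cost} and the law of large numbers, with probability $1-o(1)$ all blocks finish within $Kc\ln n$ rounds, for an absolute constant $K$. Stopping at that point gives a scheme of fixed length.
\end{proof}

These results can be read directly as statements about multiple access channels.

\begin{corollary} \label{cor:mac}
Consider the multiple access channel with $c \geq 2$ binary inputs and one binary output given by a non-constant $\vth$. With noiseless output feedback to all senders, its average-error sum capacity is $O(\Lambda(\vth))$. Feedback multiplies its sum capacity by $O(1)$ if $\vth$ is monotone, and by $O(\ln^2 c)$ in general. The latter order is attained.
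\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:information} and Fano's inequality. Without feedback the sum capacity is $cC^m$, so Theorems~\ref{thm:monotone} and~\ref{thm:general} bound the ratio. In Lemma~\ref{lem:scheme}, take the groups to be message sets of size $n$; the number of selections that are wrong in $k$ groups is then at most $(cn)^k$, which is still small enough. Each symbol depends only on the sender's own message, the labels and the past outputs. Fixing a good choice of labels gives a feedback code of sum rate $\Omega(1)$ for $\vth^*$. By Lemma~\ref{lem:independent}, the sum capacity of this channel without feedback is $O(1/\ln^2 c)$.
\end{proof}


\section{Discussion}
\label{sec:discussion}

\paragraph{Monotone channels}
Laarhoven~\cite{laarhoven14} found that simple decoding costs a factor $1.44$ in classical group testing. Theorem~\ref{thm:monotone} shows that a bounded loss holds for every monotone channel, even when the comparison is with fully adaptive schemes. We have not optimized the constant. The capacities of majority voting in~\cite{laarhoven14} show that a bound on $C^a/C^s$ valid for all monotone channels cannot be smaller than $\pi\ln 2 \approx 2.18$.

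\paragraph{Arbitrary channels}
The worst-case ratios in Table~\ref{tab:gains} are tight in order, but for an individual non-monotone channel we determine $C^a$ only up to a factor $O(\ln^2 c)$. Theorem~\ref{thm:log} shows that $C^m$ is not the right answer in general. We do not know whether $\Lambda/c$ is. A natural test case is the channel \eqref{eq:star} with a single logarithmic dip in place of a periodic sequence of dips, because Lemma~\ref{lem:scheme} controls tallies only modulo $w$. Our schemes for non-monotone channels are also analyzed only for fixed $c$ and $n \to \infty$, and we make no claim about their decoding time.

\paragraph{Other dynamic games}
Theorem~\ref{thm:length} holds all the more for a distributor who does not know $\vth$. It does not cover games in which catching one colluder is enough, or in which accused users are disconnected and the channel changes as a result, as in~\cite{fiat,dynamic}. It would be interesting to find the analogue of $\Lambda$ for games with disconnection, and for larger input alphabets.


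\end{document}
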